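\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dsw}{\widehat{D}}
\newcommand{\Ssw}{\widehat{S}}

\title{A Cheeger inequality for nonlinear spectral core-periphery detection in multiplex networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear spectral methods find the core of a network by ranking the nodes with a nonlinear eigenvector and cutting the ranking where the adjacency matrix is closest to an L-shape.
Existing theory shows when the eigenvector can be computed, but not whether the resulting core is a good one.
We prove a Cheeger inequality that compares this core with the best of all $2^n$ cores, on single-layer and multiplex networks and for every kernel exponent $\alpha$ and norm exponent $p$.
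If the best core has defect $\varepsilon$, the worst-case defect of the spectral core has order $\varepsilon^{(p-1)/(2p-\alpha-1)}$ for $\alpha<p$ and order $\varepsilon\log(1/\varepsilon)$ for $\alpha>p$.
For $\alpha=p$ it is at most $2\varepsilon$.
All three bounds are sharp.
No polynomial-time algorithm improves on the factor two unless $\mathrm{P}=\mathrm{NP}$, and no other one-homogeneous kernel with a concave relaxation attains it.
The factor is approached in nearly linear time, and the optimised layer weights preserve it in the presence of unidentified noise layers.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many social, biological and technological networks are held together by a small set of nodes that takes part in most interactions.
Borgatti and Everett \cite{BE} formalised this core-periphery structure as an L-shaped adjacency matrix, in which the edges meet the core and the periphery has no internal edges.
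In a multiplex network, the same nodes interact on several layers \cite{Kiv}, and some of the layers may carry no information about the core.

Since there are exponentially many candidate cores, a common approach is to compute a coreness score first \cite{Rom}.
The nonlinear spectral method of Tudisco and Higham \cite{TH19} obtains it by maximising
\begin{equation}\label{eq:kernel}
\sum_{i,j=1}^n A_{ij}\,\kappa(x_i,x_j)\quad\text{subject to}\quad \|x\|_p=1,
\qquad \kappa(s,t)=(s^\alpha+t^\alpha)^{1/\alpha}.
\end{equation}
Bergermann, Stoll and Tudisco \cite{BST} extended the method to multiplex networks by optimising a vector of layer weights together with $x$.
Versions for hypergraphs and general multilayer networks are given in \cite{TH23,BT}.
The case $\alpha=1$ ranks the nodes by their multilayer degree \cite{Bat}.
In \cite{BST}, the core is then selected by a sweep: among the $n$ sets of top-ranked nodes, one keeps the set with the largest QUBO score, a parameter-free measure of closeness to the L-shape introduced in \cite{HHT}.

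The theorems in these works concern the computation of $x$.
To our knowledge, none of them bounds the quality of the core that is returned.
Higham, Higham and Tudisco \cite{HHT} close their paper by asking for a nonlinear power method that is designed and analysed for the QUBO objective itself.
The choice of exponents is also unexplained.
The usual advice is to take $\alpha$ large, so that $\kappa$ resembles the maximum, and $p>\alpha$, so that the iteration converges.
Yet the best partitions in \cite{BST} are obtained with $\alpha=10$ and $p=2$.
For spectral clustering, such questions are answered by Cheeger's inequality \cite{AM} and its nonlinear versions \cite{BH}.

In this work, we prove the corresponding inequality for core-periphery detection.
Maximising the QUBO score is equivalent to minimising a \emph{defect}, which is the area of the L-shape plus the fraction of edges outside it.
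If the best core has defect $\varepsilon$, then the worst-case defect of the sweep is
\begin{equation}\label{eq:summary}
\begin{cases}
\Theta\big(\varepsilon^{1/(2-\beta)}\big) & \text{if }\alpha<p,\\[2pt]
(2+o(1))\,\varepsilon & \text{if }\alpha=p,\\[2pt]
\Theta\big(\varepsilon\log(1/\varepsilon)\big) & \text{if }\alpha>p,
\end{cases}
\qquad\text{where}\quad \beta=\frac{\alpha-1}{p-1}.
\end{equation}
Thus the method is a constant-factor approximation exactly when the two exponents coincide, a case that the global convergence theorems of \cite{TH19,BST,TH23,BT} exclude.
At this point it is optimal among all polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$.
We also show that the factor $2+\delta$ is reached after polylogarithmically many iterations, and we prove a form of the robustness against noise layers observed in \cite{BST}.

The proof rests on the observation that, for $\alpha=p$, the eigenvector equation defines a fractional matching that saturates every node of positive coreness.
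This lets us use the primal-dual charging argument of Bar-Yehuda and Even \cite{BYE} on all level sets of $x$ at once.
Factor-two algorithms for prize-collecting and partial vertex cover are classical \cite{Hoc,Bar}, and they can be adapted to minimise the defect.
What is new here is that the spectral method attains this factor, together with the sharp dependence \eqref{eq:summary} on its parameters.
A link between cores and vertex covers was used earlier by Benson and Kleinberg \cite{BK}.
The exact algorithms of \cite{Lip,FR} treat a different objective, which ignores the edges between core and periphery.

The paper is organised as follows.
Section~\ref{sec:problem} defines the defect and the method.
Section~\ref{sec:cheeger} states the Cheeger inequality and the results on its optimality, and Section~\ref{sec:algorithm} gives the algorithm.
Section~\ref{sec:noise} treats noise layers and dense networks.
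The proofs are collected in the appendices.

\section{Problem formulation}\label{sec:problem}

We consider $L$ undirected, binary layers without self-edges on the node set $V=\{1,\dots,n\}$.
Layer $k$ has adjacency matrix $A^{(k)}\neq0$, with $n_1^{(k)}=\sum_{i,j}A^{(k)}_{ij}$ non-zero and $n_2^{(k)}=n^2-n_1^{(k)}$ zero entries.
Its density is $\rho_k=n_1^{(k)}/n^2\le 1-1/n$.
We write $e=\{i,j\}$ for an unordered pair of distinct nodes and $x_e=(x_i,x_j)$.
Powers of vectors are taken entrywise, and $p^*=p/(p-1)$.

For non-zero layer weights $c\in\R^L_{\ge0}$, the multiplex QUBO score of a core $S\subseteq V$ is, in the entrywise form of \cite{BST},
\begin{equation}\label{eq:qubo}
Q_c(S)=\sum_{k=1}^L\frac{c_k}{\|c\|_1}\sum_{\substack{i,j\in V\\ i\in S\text{ or }j\in S}}
\left(\frac{A^{(k)}_{ij}}{n_1^{(k)}}-\frac{1-A^{(k)}_{ij}}{n_2^{(k)}}\right).
\end{equation}
Let $\sigma_S=|S|/n$.
The L-shape of $S$ occupies the fraction $\psi(\sigma_S)$ of the matrix, where $\psi(\sigma)=2\sigma-\sigma^2$.
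Let $u_k(S)$ be the fraction of the edges of layer $k$ with no endpoint in $S$.
Counting entries shows that the inner sum in \eqref{eq:qubo} equals $(1-\psi(\sigma_S)-u_k(S))/(1-\rho_k)$.
We therefore let $\pi$ be the probability vector with $\pi_k\propto c_k/(1-\rho_k)$ and define the \emph{defect}
\begin{equation}\label{eq:defect}
D_c(S)=\psi(\sigma_S)+u(S),\qquad
u(S)=\sum_k\pi_ku_k(S)=\sum_{e\cap S=\emptyset}w_e,\qquad
w_e=\sum_k\pi_k\frac{2A^{(k)}_e}{n_1^{(k)}} .
\end{equation}
The aggregated weights $w_e$ sum to one.
With $\rho=\max_k\rho_k$, we have
\begin{equation}\label{eq:QD}
Q_c(S)=\nu_c\,\big(1-D_c(S)\big),\qquad
\nu_c=\sum_k\frac{c_k}{\|c\|_1(1-\rho_k)}\in\Big[1,\frac1{1-\rho}\Big].
\end{equation}
Hence $Q_c$ and $D_c$ order the cores in exactly opposite ways, and $D_c\approx1-Q_c$ on sparse networks.
Note that $D_c(\emptyset)=D_c(V)=1$ and that $D_c(S)\ge1/n$ for all $S$.
We will often use
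\begin{equation}\label{eq:tangent}
\sigma\le\psi(\sigma)\le(1-\mu)^2+2\mu\sigma\qquad(\sigma,\mu\in[0,1]),
\end{equation}
where the second inequality is an equality for $\mu=1-\sigma$.

For $\alpha\ge1$ and $p,q>1$, the multiplex nonlinear spectral method solves
\begin{equation}\label{eq:objective}
\max_{\substack{x,c\ge0\\ \|x\|_p=\|c\|_q=1}} f(x,c),\qquad
f(x,c)=\sum_kc_kf_k(x),\qquad f_k(x)=\sum_eB^{(k)}_e\|x_e\|_\alpha .
\end{equation}
We allow zero entries, and we scale the layers as
\[
B^{(k)}=\frac{2A^{(k)}}{(1-\rho_k)\,n_1^{(k)}},
\]
so that they enter \eqref{eq:objective} as they enter \eqref{eq:qubo}.
With this scaling, $f(\cdot,c)$ is a positive multiple of
\[
F(x)=\sum_ew_e\|x_e\|_\alpha .
\]
The scaling has no effect for $L=1$.
For the unscaled layers $B^{(k)}=A^{(k)}$ of \cite{BST}, Theorem~\ref{thm:main} below holds verbatim with $\pi_k\propto c_kn_1^{(k)}$ in \eqref{eq:defect}.

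We call $x$ a \emph{coreness vector} for $c$ if it maximises $f(\cdot,c)$ over $x\ge0$ with $\|x\|_p=1$.
This covers prescribed layer weights as well as solutions $(x,c)$ of \eqref{eq:objective} for any $q$.
The \emph{sweep sets} of $x$ consist of its $s$ largest entries, $0\le s\le n$, with ties broken in any fixed way.
In particular, every level set $\{i:x_i\ge t\}$ is a sweep set.
The method returns a sweep set $\Ssw$ of maximal QUBO score.
Our aim is to compare
\[
\Dsw=D_c(\Ssw)\qquad\text{with}\qquad D^*=\min_{S\subseteq V}D_c(S).
\]

\section{A Cheeger inequality for the nonlinear spectral method}\label{sec:cheeger}

The following is our main result.
Its proof is given in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\alpha\ge1$, $p>1$ and $\beta=(\alpha-1)/(p-1)$.
For every multiplex network, all layer weights $c$ and every coreness vector $x$ for $c$, the following hold.
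\begin{enumerate}
\item[(i)] If $\alpha<p$, then $\Dsw\le8\,(D^*)^{1/(2-\beta)}$ and $\Dsw\le2\,n^{1-\beta}D^*$.
\item[(ii)] If $\alpha=p$, then $\Dsw\le2D^*$. More precisely, $\mathcal E\le D^*\le\Dsw\le2\,\mathcal E$, where
\[
\mathcal E=\min_{0\le\mu\le1}\Big\{(1-\mu)^2+\sum_{e:\,w_e>0}w_e\min\Big(1,\frac{2\mu}{n\,F(x)\,\|x_e\|_p^{p-1}}\Big)\Big\}.
\]
\item[(iii)] If $\alpha>p$, then $\Dsw\le K\,D^*\big(1+\log(1/D^*)\big)$, where $K$ depends only on $\alpha$ and $p$.
\end{enumerate}
\end{theorem}

The number $\mathcal E$ is computed from the eigenvector, so part (ii) can also certify that a network has no good core.
By \eqref{eq:QD}, it gives
\begin{equation}\label{eq:Qform}
1-Q_c(\Ssw)\le2\Big(1-\max_SQ_c(S)\Big)+\frac{\rho}{1-\rho}.
\end{equation}
Section~\ref{sec:noise} shows how the density term can be removed.

\begin{remark}
For $\alpha=p$, the same ranking serves all core sizes.
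Lemma~\ref{lem:round} shows that for each $a>0$ some sweep set $S$ satisfies $a|S|+u(S)\le2(a|C|+u(C))$ for all $C\subseteq V$.
Letting $a\to0$, we see that the support of $x$ meets every edge with $w_e>0$ and is at most twice as large as the smallest set that does so.
All other nodes have coreness exactly zero.
\end{remark}

None of the three bounds can be improved, even on a single layer.
The examples are constructed in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
For all $\alpha\ge1$ and $p>1$ there are a constant $K_0>0$ and a sequence of connected single-layer networks with $D^*\to0$ on which, for every coreness vector and every way of breaking ties,
\begin{enumerate}
\item[(i)] $\Dsw\ge K_0\,(D^*)^{1/(2-\beta)}$ if $\alpha<p$;
\item[(ii)] $\Dsw/D^*\to2$ if $\alpha=p$;
\item[(iii)] $\Dsw\ge K_0\,D^*\big(1+\log(1/D^*)\big)$ if $\alpha>p$.
\end{enumerate}
\end{theorem}

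The next two results show that neither another algorithm nor another kernel does better.
They are proved in Appendix~\ref{app:optimal}.
The first relies on the recent theorem that minimum vertex cover in simple unweighted graphs is NP-hard to approximate within any fixed factor below two \cite{OAI}.
Khot and Regev \cite{KR} had derived this from the Unique Games Conjecture.
No other result in this paper depends on it.

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1)$.
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, in every single-layer network, a set $S$ with $D(S)\le(2-\delta)D^*$.
The same is true with $1-Q$ in place of $D$.
\end{theorem}

\begin{theorem}\label{thm:unique}
Let $p>1$, and let $\kappa\neq0$ be a continuous, symmetric, non-negative and one-homogeneous kernel on $\R^2_{\ge0}$ for which $(s,t)\mapsto\kappa(s^{1/p},t^{1/p})$ is concave.
Suppose that on every single-layer network the sweep over some maximiser of \eqref{eq:kernel} satisfies $\Dsw\le2D^*$.
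Then $\kappa$ is a multiple of $(s^p+t^p)^{1/p}$.
\end{theorem}

\begin{remark}
The degree ranking has $\beta=0$ and loses a square root.
The contraction condition of \cite{BST} forces $\beta<1/2$, so the exponent stays below $2/3$ throughout the range in which global convergence is proved there.
For $\alpha=10$ it equals $7/11$ when $p=22$, whereas $p=2$ loses only a logarithm.
The single-layer scores reported in \cite{BST} follow the same order:
\begin{center}
\begin{tabular}{llcccc}
\hline
Ranking & Worst case & Internet & email-EU & Yeast & Cardiff\\\hline
degree & $\varepsilon^{1/2}$ & 0.8092 & 0.9694 & 0.5179 & 0.4318\\
$\alpha=10$, $p=22$ & $\varepsilon^{7/11}$ & 0.8228 & 0.9773 & 0.5310 & 0.4581\\
$\alpha=10$, $p=2$ & $\varepsilon\log(1/\varepsilon)$ & 0.8243 & 0.9801 & 0.5542 & 0.4822\\\hline
\end{tabular}
\end{center}
The last row needs a caveat, since Theorem~\ref{thm:main}(iii) does not extend to local maxima.
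For $\alpha>p$, a star has a strict local maximum with $\Dsw\ge1-1/n$ although $D^*\le2/n$; see Appendix~\ref{app:sharp}.
For $\alpha=p$ this cannot happen, because $F$ is concave in $x^p$.
\end{remark}

\section{Algorithm}\label{sec:algorithm}

By the second bound in Theorem~\ref{thm:main}(i), little is lost when $p$ exceeds $\alpha$ by $O(1/\log n)$.
This gap suffices for fast convergence.
Let $J_r(g)=\|g\|_r^{1-r}g^{r-1}$.
Starting from $x_0=n^{-1/p}\mathbf 1$, we iterate
\begin{equation}\label{eq:iteration}
c_t=J_{q^*}\big(f_1(x_t),\dots,f_L(x_t)\big),\qquad
x_{t+1}=J_{p^*}\big(\nabla_xf(x_t,c_t)\big).
\end{equation}
These are the two updates of \cite{BST}, applied one after the other rather than simultaneously.
If the layers have $m$ edges in total, an iteration takes $O(m+n)$ arithmetic operations and the sweep takes $O(m+n\log n)$.

\begin{theorem}\label{thm:algorithm}
Fix $q>1$ and $\alpha\ge q^*$.
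For $n\ge3$ and $\delta\in(0,1/2]$, let
\[
p=\alpha+(\alpha-1)\,\frac{\delta}{\log n}.
\]
After $t=O\big(\delta^{-1}\log n\,\log(nL/\delta)\big)$ iterations of \eqref{eq:iteration}, the sweep over $x_t$ with the weights $c_t$ returns a set $\Ssw$ with
\[
D_{c_t}(\Ssw)\le\big(2+O(\delta)\big)\min_SD_{c_t}(S).
\]
The implied constants depend only on $\alpha$ and $q$.
\end{theorem}

For example, one may take $\alpha=q=2$ and $p=2+\delta/\log n$.
The proof is in Appendix~\ref{app:algorithm}.
It uses the convergence rate $\beta$, which is stated for a single layer in \cite{TH19,TH23}.
This number thus plays two roles: as $\beta$ increases to one, the iteration slows down and the exponent $1/(2-\beta)$ improves.

\section{Noise layers and dense networks}\label{sec:noise}

\subsection*{Noise layers}

Theorem~\ref{thm:main} measures the defect on all layers.
Suppose now that the layers are split into a set $\mathcal I$ of informative layers and a set $\mathcal N$ of noise layers, and that the method is not told which is which.
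Write $D_{\mathcal I}$ for the defect $D_c$ after the weights of the noise layers have been set to zero.
If there is one informative layer, as in the first set of experiments in \cite{BST}, this is simply the defect on that layer.

\begin{theorem}\label{thm:noise}
Let $\alpha=p$ and $q>1$, and let $(x,c)$ solve \eqref{eq:objective}.
Suppose that some informative layer has a core of defect at most $\varepsilon\le1/2$.
Suppose that each noise layer has density at most $1/2$ and maximum degree at most $\Delta$ times its mean degree.
Then
\[
c_k\le\zeta:=\big(8\Delta\varepsilon^{1/p}\big)^{1/(q-1)}\qquad\text{for all }k\in\mathcal N .
\]
If moreover $\eta:=8\Delta|\mathcal N|\zeta<1$, then the core returned by the method satisfies
\[
D_{\mathcal I}(\Ssw)\le\frac{2+\eta}{(1-\eta)^2}\,\min_SD_{\mathcal I}(S).
\]
\end{theorem}

The noise layers need not be random, and they may have far more edges than the informative ones.
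For $\alpha=p=q=2$ and bounded $\Delta$, the factor remains $2+o(1)$ with up to $o(\varepsilon^{-1/2})$ noise layers.
The proof is in Appendix~\ref{app:noise}.

\subsection*{Dense networks}

The last term in \eqref{eq:Qform} disappears if the $p$-norm is replaced by a norm built from the missing edges.
For given layer weights with $\|c\|_1=1$, let
\[
\widetilde F(x)=\sum_k\frac{c_k}{n_1^{(k)}}\sum_{i,j}A^{(k)}_{ij}\,(x_i^p+x_j^p)^{1/p},\qquad
P(x)^p=\sum_k\frac{c_k}{n_2^{(k)}}\sum_{i,j}\big(1-A^{(k)}_{ij}\big)\max\{x_i,x_j\}^p .
\]
The diagonal terms ensure that $P(x)>0$ for $x\neq0$.
Maximising $\widetilde F$ subject to $P\le1$ is a convex problem in the variable $x^p$.

\begin{theorem}\label{thm:dense}
Let $p>1$, and let $x\ge0$ maximise $\widetilde F(x)/P(x)$.
On every multiplex network, the sweep over $x$ satisfies
$1-Q_c(\Ssw)\le2\big(1-\max_SQ_c(S)\big)$.
\end{theorem}

This is proved in Appendix~\ref{app:dense}.
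By Theorem~\ref{thm:hard}, the factor is again best possible.

\section{Conclusion}\label{sec:conclusion}

We determined the worst-case quality of the core found by the nonlinear spectral method for all values of its exponents.
The best choice is $\alpha=p$, where the method approximates the QUBO problem as well as any efficient algorithm can in the worst case, unless $\mathrm P=\mathrm{NP}$.
Together with Theorem~\ref{thm:algorithm}, this answers the question of \cite{HHT} for sparse networks without the need for a new method.

Our bounds say nothing when $D^*\ge1/2$, and the hard instances behind Theorem~\ref{thm:hard} have $D^*\to0$.
The best ratio for a fixed value of $D^*$ remains open.
We have not run experiments, and it would be useful to test the choice $\alpha=p$ on the networks of \cite{BST,BT}.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The two lemmas below hold for arbitrary non-negative weights $w\neq0$, whether or not they sum to one.
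An \emph{edge} is a pair with $w_e>0$, and $d_i=\sum_{e\ni i}w_e$.
By homogeneity, if $x$ is a coreness vector, then $F(x)^{1/(p-1)}x$ maximises
\[
\Phi(x)=F(x)-\tfrac1p\|x\|_p^p\qquad\text{over }\R^n_{\ge0}.
\]
From now on $x$ denotes this multiple, which has the same sweep sets.
No edge has $x_e=0$, since raising one endpoint to a small value $t$ would increase $\Phi$ by at least $w_et-t^p/p>0$.
We may therefore define
\[
y_i=x_i^{p-1},\qquad M_e=\max_{i\in e}y_i>0,\qquad z_e=w_e\|x_e\|_\alpha^{1-\alpha},\qquad \ell_i=\sum_{e\ni i}z_e .
\]
We use the convention $0^0=1$.

\begin{lemma}\label{lem:kkt}
\begin{enumerate}
\item[(a)] Every edge satisfies $\frac12w_eM_e^{-\beta}\le z_e\le w_eM_e^{-\beta}$.
\item[(b)] If $y_i>0$, then $\ell_i=y_i^{1-\beta}$. Moreover, $y_i\le d_i$ for all $i$.
\item[(c)] If $\alpha\le p$, then $\ell_i\le y_i^{1-\beta}$ for all $i$.
\end{enumerate}
\end{lemma}

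\begin{proof}
Part (a) follows from $\|x_e\|_\infty\le\|x_e\|_\alpha\le2^{1/\alpha}\|x_e\|_\infty$ and $\|x_e\|_\infty^{\alpha-1}=M_e^\beta$.
If $x_i>0$, then $0=\partial_i\Phi=x_i^{\alpha-1}\ell_i-x_i^{p-1}$, which is the identity in (b).
Together with (a), it gives $y_i=y_i^\beta\ell_i\le d_i$.
If $x_i=0$, raising $x_i$ to $t$ changes $\Phi$ by $(\ell_i/\alpha+o(1))t^\alpha-t^p/p$ as $t\to0$.
This forces $\ell_i=0$ if $\alpha<p$ and $\ell_i\le1$ if $\alpha=p$.
\end{proof}

For $\alpha=p$, the lemma says that $z$ is a fractional matching that saturates the support of $x$.

\begin{lemma}\label{lem:round}
Let $\alpha\le p$, $0<a\le T$ and $\gamma\ge1$.
Let $S$ be a set with $y_i\ge T$ for $i\in S$ and $y_i\le\gamma T$ for $i\notin S$.
Then, for every $C\subseteq V$,
\begin{align}
a|S|+u(S)&\le2\sum_e\min\{w_e,(\gamma T)^\beta z_e\},\label{eq:round1}\\
a|S|+u(S)&\le2u(C)+2\gamma T\,|C\setminus S|+2a\sum_{j\in C\cap S}(y_j/T)^{1-\beta}.\label{eq:round2}
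\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kkt}(b), $T^{\beta-1}\ell_i\ge1$ for $i\in S$.
Since an edge has two endpoints,
\[
a|S|+u(S)\le\sum_e\chi_e,\qquad
\chi_e=\begin{cases}2aT^{\beta-1}z_e&\text{if }e\cap S\neq\emptyset,\\ w_e&\text{otherwise.}\end{cases}
\]
If $e$ meets $S$, then $M_e\ge T$, and Lemma~\ref{lem:kkt}(a) gives $\chi_e\le2T^\beta z_e\le2w_e$.
Otherwise $M_e\le\gamma T$, and it gives $\chi_e=w_e\le2(\gamma T)^\beta z_e$.
In both cases $\chi_e\le2\min\{w_e,(\gamma T)^\beta z_e\}$, which proves \eqref{eq:round1}.

The edges that miss $C$ contribute at most $2u(C)$ to $\sum_e\chi_e$.
The edges at a node $j\in C\setminus S$ contribute at most $2(\gamma T)^\beta\ell_j\le2\gamma T$, by Lemma~\ref{lem:kkt}(c).
The edges at a node $j\in C\cap S$ all meet $S$, so they contribute $2aT^{\beta-1}\ell_j=2a(y_j/T)^{1-\beta}$.
This proves \eqref{eq:round2}.
\end{proof}

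\begin{proof}[Proof of Theorem \ref{thm:main}]
Now $\sum_ew_e=1$, so that $y_j\le1$ and $\sum_jy_j\le2$.
Let $C$ be a non-empty set with $D_c(C)=D^*$, and put $\sigma=\sigma_C$.
Recall that $\Dsw\le1$ and $\sigma+u(C)\le D^*\le1$.

\smallskip\noindent\emph{Part (ii).}
In the present scaling, $\mathcal E=\min_\mu\{(1-\mu)^2+\sum_e\min(w_e,2\mu z_e/n)\}$.
For $\mu>0$, take $a=T=2\mu/n$, $\gamma=1$ and $S=\{i:y_i\ge T\}$.
By \eqref{eq:tangent} and \eqref{eq:round1},
\[
\Dsw\le(1-\mu)^2+a|S|+u(S)\le(1-\mu)^2+2\sum_e\min(w_e,2\mu z_e/n).
\]
The resulting bound also holds for $\mu=0$, so $\Dsw\le2\mathcal E$.
Conversely, take $\mu=1-\sigma$.
Bound the minimum by $w_e$ on the edges that miss $C$ and by $2\mu z_e/n$ on the others.
Since $\ell_j\le1$, we obtain $\mathcal E\le\sigma^2+u(C)+2(1-\sigma)\sigma=D^*$.

\smallskip\noindent\emph{Part (i).}
Let $\theta=1/(2-\beta)\in[1/2,1)$, and take $a=2/n$, $T=2\sigma^\theta/|C|\ge a$, $\gamma=1$ and $S=\{i:y_i\ge T\}$.
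By concavity,
\[
\sum_{j\in C}(y_j/T)^{1-\beta}\le|C|\Big(\frac2{T|C|}\Big)^{1-\beta}=|C|\,\sigma^{-\theta(1-\beta)}=n\sigma^\theta .
\]
Hence \eqref{eq:round2} gives $\Dsw\le a|S|+u(S)\le2u(C)+8\sigma^\theta$.
The function $8t^\theta$ has derivative at least $4$ on $(0,1]$, so this is at most $8(\sigma+u(C))^\theta\le8(D^*)^\theta$.

For the second bound we may assume $D^*<1/2$.
Take $a=T=2(1-\sigma)/n\ge1/n$, so that $(y_j/T)^{1-\beta}\le n^{1-\beta}$.
By \eqref{eq:tangent} and \eqref{eq:round2}, every set $S$ as in Lemma~\ref{lem:round} satisfies
\begin{equation}\label{eq:robust}
D_c(S)\le\sigma^2+2\gamma n^{1-\beta}\big(a|C|+u(C)\big)\le2\gamma n^{1-\beta}D^*.
\end{equation}
The choice $\gamma=1$, $S=\{i:y_i\ge T\}$ proves the claim.

\smallskip\noindent\emph{Part (iii).}
We derive two inequalities by changing one coordinate of $x$.
First, for every node $j$ and every $T>0$,
\begin{equation}\label{eq:raise}
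W:=\sum_{e\ni j,\;M_e\le T}w_e\le3^pT .
\end{equation}
Indeed, let $t=T^{1/(p-1)}$.
If $W>0$, then $x_j\le t$.
Raising $x_j$ to $3t$ increases $\|x_e\|_\alpha$ from at most $2t$ to at least $3t$ on each edge counted in $W$, and it decreases no term of $F$.
Optimality gives $Wt\le(3t)^p/p$, which implies \eqref{eq:raise}.

Second, there is a constant $K_1=K_1(\alpha,p)\ge1$ such that
\begin{equation}\label{eq:lower}
\sum_{e\ni i}\frac{w_e}{M_e}\ge\frac1{K_1}\qquad\text{whenever }y_i>0 .
\end{equation}
To see this, choose $b\ge1$ with $\lambda:=1/p-(1+b^{-\alpha})/\alpha>0$, which is possible as $\alpha>p$.
Setting $x_i$ to zero does not increase $\Phi$, so
\[
x_i^p/p\le\sum_{e=\{i,j\}}w_e\big(\|x_e\|_\alpha-x_j\big).
\]
If $x_j\ge bx_i$, concavity of $t^{1/\alpha}$ gives
\[
\|x_e\|_\alpha-x_j\le\frac{x_i^\alpha x_j^{1-\alpha}}\alpha\le\frac{1+b^{-\alpha}}\alpha\,x_i^\alpha\|x_e\|_\alpha^{1-\alpha}.
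\]
Since $x_i^\alpha\ell_i=x_i^p$, these edges contribute at most $(1+b^{-\alpha})x_i^p/\alpha$.
Each remaining edge contributes at most $w_ex_i$.
The remaining edges therefore have total weight at least $\lambda y_i$, and they satisfy $M_e\le b^{p-1}y_i$.
This proves \eqref{eq:lower} with $K_1=b^{p-1}/\lambda$.

Now let $T=2/n$ and $S=\{i:y_i\ge T\}$.
Summing \eqref{eq:lower} over $S$ gives $|S|\le2K_1\sum_{M_e\ge T}w_e/M_e$.
Therefore
\[
\Dsw\le T|S|+u(S)\le2K_1\sum_ew_e\min\{1,T/M_e\}=2K_1\int_0^1\sum_{M_e\le T/r}w_e\;dr .
\]
The integrand is at most $1$.
By \eqref{eq:raise} applied to the nodes of $C$, it is also at most $u(C)+3^pT|C|/r\le2\cdot3^pD^*/r$.
As $\int_0^1\min\{1,D^*/r\}\,dr=D^*(1+\log(1/D^*))$, the claim follows with $K=4\cdot3^pK_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

The ranking does not change when all weights are scaled.
We therefore apply Lemma~\ref{lem:kkt} with $w_e=1$ on every edge, so that $d_i$ is the degree.
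The number of edges is denoted by $m$.

\smallskip\noindent\emph{Part (i).}
Fix an integer $R\ge2$, let $N$ be a large even integer, and put
\[
d=\big\lfloor N(4R^\beta)^{-1/(1-\beta)}\big\rfloor,\qquad n=\big\lceil4NR^{(2-\beta)/(1-\beta)}\big\rceil .
\]
Take a complete bipartite graph between sets $X$ and $Y$ with $|X|=N$ and $|Y|=RN$, and a disjoint $d$-regular graph on a set $Z$ with $|Z|=N$.
Add isolated nodes to reach $n-1$ nodes, and then add a hub adjacent to all of them.
For $N$ large in terms of $R$, we have $d\ge2$ and $m\le2RN^2$.
The hub and $X\cup Z$ cover all edges, so $D^*\le2R^{-(2-\beta)/(1-\beta)}$.

The edges between $X$ and $Y$ have $M_e\le2RN$, because $y_i\le d_i$.
For $i\in Y$, Lemma~\ref{lem:kkt} thus gives $y_i^{1-\beta}\ge\ell_i\ge\frac N2(2RN)^{-\beta}$, and hence $y_i\ge2d$.
The nodes of $Z$ have $y_i\le d+1<2d$.
Consequently every sweep set contains $Y$ or misses $Z$, and
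\[
\Dsw\ge\min\Big\{\frac{RN}n,\frac{Nd}{2m}\Big\}\ge\tfrac18\,(4R)^{-1/(1-\beta)} .
\]
Letting $R\to\infty$ proves (i).

\smallskip\noindent\emph{Part (ii).}
For a large integer $t$, take a complete bipartite graph between $X$ and $Y$ with $|X|=t^6$ and $|Y|=t^6-t^5$.
Attach $t^4$ leaves to each node of $X$.
Then $n\sim t^{10}$, $m\sim t^{12}$ and $D^*\le2|X|/n\sim2t^{-4}$.

In the variable $v=x^p$, we have $\Phi=\sum_{\{i,j\}}(v_i+v_j)^{1/p}-\frac1p\sum_iv_i$, where the first sum runs over the edges.
By strict concavity of the $p$th root, $v_i+v_j$ has the same value on a given edge for all maximisers, and so does $z_e$.
Hence $z$ is invariant under automorphisms and is constant on the edges between $X$ and $Y$.
Since $\ell_j\le1$ for $j\in Y$, this constant is at most $t^{-6}$.

The leaves have $y_i\le1$.
For $i\in X$, the bound $1\ge\ell_i\ge t^4/(2\max\{y_i,1\})$ shows that $y_i\ge t^4/2$.
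Then $1=\ell_i\le1-1/t+t^4/y_i$, so that $y_i\le t^5$.
The edges between $X$ and $Y$ have $M_e\ge1/(2z_e)\ge t^6/2>t^5$.
The ranking is therefore $Y$, then $X$, then the leaves.

A sweep set that misses more than $t^5$ nodes of $X$ leaves more than $t^9$ edges uncovered, and its defect is at least $(1-o(1))t^{-3}$.
Every other sweep set has at least $2(t^6-t^5)$ nodes, and its defect is at least $(4-o(1))t^{-4}$.
Together with Theorem~\ref{thm:main}(ii), this proves (ii).

\smallskip\noindent\emph{Part (iii).}
Let $s_0=1/(2p^*)$ and $K_2=s_0^{1-\alpha}\ge1$.
For all $s,t\ge0$,
\begin{equation}\label{eq:gain}
\|(s,t)\|_\alpha-s^p/p\le1/p^*+K_2\min\{t,t^\alpha\}.
\end{equation}
Indeed, $s-s^p/p\le1/p^*$ and $\|(s,t)\|_\alpha\le s+t$.
This gives the bound with $t$, and also the bound with $t^\alpha$ if $t\ge s_0$.
If $s\ge s_0$, we use $\|(s,t)\|_\alpha\le s+t^\alpha s^{1-\alpha}$.
If $s,t<s_0$, the left-hand side is at most $2s_0=1/p^*$.

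Consider a bipartite graph with sides $U$ and $W$ and no isolated nodes.
For $j\in W$, let $s_j=d_j^{1/(p-1)}$.
Split the term $x_j^p/p$ of $\Phi$ equally among the edges at $j$, and apply \eqref{eq:gain} to $s=x_j/s_j$ and $t=x_i/s_j$ on the edge $\{i,j\}$.
With $g(t)=\min\{t^{1-p},t^{\alpha-p}\}\le1$ and $g(0)=0$, we obtain
\begin{equation}\label{eq:bipartite}
\Phi(x)\le\sum_{j\in W}\frac{d_js_j}{p^*}+\sum_{i\in U}x_i^p\Big(K_2\sum_{j\sim i}\frac{g(x_i/s_j)}{d_j}-\frac1p\Big).
\end{equation}
The first sum is the value of $\Phi$ at the point with $x_i=0$ on $U$ and $x_j=s_j$ on $W$.
If all the brackets are negative for all $x$, this point is the unique maximiser.

Let $J$ be even, let $R$ be an integer to be fixed, and put $N=R2^J$.
Take a set $X$ of $N$ nodes and sets $Y_1,\dots,Y_J$ of $2^J$ nodes each.
Join $X$ to $Y_r$ by a biregular graph with degree $2^r$ on $X$ and degree $R2^r$ on $Y_r$.
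Add a hub adjacent to $X$ and to $N2^J$ new leaves.
Let $U$ consist of $X$ and the leaves.
For $i\in U$,
\[
\sum_{j\sim i}\frac{g(x_i/s_j)}{d_j}\le\frac1R\Big(1+\sum_{r=1}^Jg\big(x_i(R2^r)^{-1/(p-1)}\big)\Big).
\]
Since $1<p<\alpha$, the last sum is dominated by two geometric series, and it is bounded in terms of $\alpha$ and $p$ alone.
We fix $R=R(\alpha,p)$ so large that all brackets in \eqref{eq:bipartite} are negative.
The ranking is then the hub, followed by $Y_J,\dots,Y_1$, followed by $U$.

We have $N2^J\le n\le3N2^J$ and $m\le4N2^J$.
The hub and $X$ cover all edges, so $D^*\le4\cdot2^{-J}$.
A sweep set either contains $Y_r$ for all $r>J/2$ or misses $X\cup Y_{J/2}$.
Hence
\[
\Dsw\ge\min\Big\{\frac{J\,2^{-J}}{6R},\frac{2^{-J/2}}4\Big\}.
\]
Since $t(1+\log(1/t))$ is increasing on $(0,1]$, letting $J\to\infty$ proves (iii). \qed

\medskip
Finally, apply \eqref{eq:bipartite} to a star, with $U$ its centre.
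The bracket is negative when the value at the centre is small.
So the vector that is $0$ at the centre and $1$ on the leaves is a strict local maximum of $\Phi$ for $\alpha>p$.
Its sweep sets have defect at least $1-1/n$, while the centre alone has defect at most $2/n$.

\section{Proofs of Theorems \ref{thm:hard} and \ref{thm:unique}}\label{app:optimal}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
For $L=1$, we have $1-Q=(D-\rho)/(1-\rho)$.
A $(2-\delta)$-approximation for $1-Q$ is therefore also one for $D$, and it suffices to treat $D$.

Take a graph with $N$ nodes, $m\ge1$ edges and minimum vertex cover size $\tau$.
Add isolated nodes to reach $n=\lceil8Nm/\delta\rceil$ nodes, so that $D^*\le2\tau/n$.
If $D(S)\le(2-\delta)D^*$, then $D(S)\le4N/n<1/m$, so $S$ covers every edge.
Moreover, $\sigma_S\le4N/n\le\delta/2$, and thus $D(S)\ge2\sigma_S(1-\delta/4)$.
It follows that
\[
|S|\le\frac{2-\delta}{1-\delta/4}\,\tau\le(2-\delta/2)\,\tau .
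\]
Finding such a cover is NP-hard by \cite{OAI}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $G(s,t)=\kappa(s^{1/p},t^{1/p})$, which is homogeneous of degree $1/p<1$.
Concavity and symmetry give $G(s,t)\ge G(s+t,0)$.
Suppose that $\kappa$ is not a multiple of the $p$-norm, so that this inequality is strict somewhere.
By homogeneity, the maximum of $G(s,t)-s-t$ then exceeds its maximum over the two axes.
By continuity, there is a rational $R>1$ for which the same holds for $G(s,t)-s-Rt$.
The maximisers of this function form a compact subset $\mathcal K$ of the open quadrant.

Take a complete bipartite graph between $X$ and $Y$ with $|X|=N$ and $|Y|=RN$, one further disjoint edge, and isolated nodes up to a total of $n$.
By homogeneity, every maximiser $x$ of \eqref{eq:kernel} has a multiple for which $v=x^p$ maximises
\[
\sum_{\{i,j\}}G(v_i,v_j)-RN\sum_iv_i ,
\]
where the first sum runs over the edges.
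This problem splits over the components.
On the bipartite component, the objective equals $\sum_{i\in X,j\in Y}(G(v_i,v_j)-v_i-Rv_j)$, so every pair $(v_i,v_j)$ lies in $\mathcal K$.
On the further edge, the values of $v$ tend to zero as $N\to\infty$.
For large $N$, this edge is therefore ranked below $X\cup Y$.

Fix such an $N$ with $(1+R)N>2(N+1)$, and let $n\to\infty$.
Then $D^*\le2(N+1)/n$.
A sweep set either leaves an edge uncovered, in which case its defect is at least $1/(RN^2+1)$, or it contains $X\cup Y$.
Hence $\liminf\Dsw/D^*\ge(1+R)N/(N+1)>2$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:algorithm}}\label{app:algorithm}

Let $(x^*,c^*)$ solve \eqref{eq:objective}, with value $\Lambda$.
Put $h(x)=\|(f_k(x))_k\|_{q^*}$.
Then $h(x)\le\Lambda\|x\|_p$, $h(x^*)=\Lambda$ and $c^*_k=(f_k(x^*)/\Lambda)^{q^*-1}$.
The iterates $c_t$ are positive, and $x_t$ is positive on every node that has an edge in some layer.
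We first bound the convergence rate by a relative entropy argument, of the kind used for the Arimoto--Blahut iteration \cite{Ari} and for proportional response dynamics \cite{CCT}.

\begin{lemma}\label{lem:entropy}
If $q^*\le\alpha<p$, then $H_t:=\sum_i(x_i^*)^p\log\big((x_i^*)^p/x_{t,i}^p\big)\le\beta^t\log n$.
\end{lemma}

\begin{proof}
Clearly $H_0\le\log n$.
Write $x=x_t$, $c=c_t$, $g=\nabla_xf(x,c)$ and $g^*=\nabla_xf(x^*,c^*)$.
We have $g_i=\sum_{k,\,e\ni i}\tau_{kei}$, where
\[
\tau_{kei}=c_kB^{(k)}_ex_i^{\alpha-1}\|x_e\|_\alpha^{1-\alpha},
\]
and we define $\tau^*_{kei}$ in the same way from $(x^*,c^*)$.
Stationarity gives $g_i^*=\Lambda(x_i^*)^{p-1}$ on the support of $x^*$.

Draw a triple $(k,e,i)$ with $i\in e$ with probability $x_i^*\tau^*_{kei}/\Lambda$.
The marginals of $i$, of $(k,e)$ and of $k$ are $(x_i^*)^p$, $c_k^*B_e^{(k)}\|x_e^*\|_\alpha/\Lambda$ and $(f_k(x^*)/\Lambda)^{q^*}$, respectively.
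On the support of this distribution, define
\[
r_i=x_i/x_i^*,\qquad a_e=\|x_e\|_\alpha/\|x_e^*\|_\alpha,\qquad b_k=f_k(x)/f_k(x^*).
\]
Then $\E[a_e\mid k]\le b_k$ and $\E\,b_k^{q^*}\le(h(x)/\Lambda)^{q^*}\le1$.
By Jensen's inequality,
\[
\E\log a_e\le\E\log b_k\le0 .
\]
Since $h(x)\le\Lambda$, we also have $\tau_{kei}/\tau^*_{kei}\ge b_k^{q^*-1}(r_i/a_e)^{\alpha-1}$.
Moreover, $g_i/g_i^*\ge\E[\tau_{kei}/\tau_{kei}^*\mid i]$.
A second use of Jensen's inequality, together with $q^*\le\alpha$, yields
\[
\E\log\frac{g_i}{g_i^*}\ge(\alpha-1)\E\log r_i+(q^*-1)\E\log b_k-(\alpha-1)\E\log a_e\ge(\alpha-1)\E\log r_i .
\]
As $f(\cdot,c)$ is convex and one-homogeneous, $\|g\|_{p^*}=\langle g,x_{t+1}\rangle\le f(x_{t+1},c)\le\Lambda$.
Hence
\[
(x_{t+1,i}/x_i^*)^{p-1}=\frac{\Lambda}{\|g\|_{p^*}}\,\frac{g_i}{g_i^*}\ge\frac{g_i}{g_i^*}.
\]
Since $H_t=-p\,\E\log r_i$, we conclude that $H_{t+1}\le\beta H_t$.
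\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
Our choice of $p$ gives $\alpha<p\le2\alpha$, $1-\beta\ge\delta/(2\log n)$ and $n^{1-\beta}\le\exp(\delta)$.
By Lemma~\ref{lem:entropy} and Pinsker's inequality, $\|x_t^p-(x^*)^p\|_1\le\xi:=(2\beta^t\log n)^{1/2}$.
It follows that
\[
\|x_t^{p-1}-(x^*)^{p-1}\|_\infty\le\xi^{1/p^*},\qquad
\big\|(f_k(x_t)-f_k(x^*))_k\big\|_{q^*}\le h(|x_t-x^*|)\le\Lambda\xi^{1/p}.
\]
The vectors $(f_k/h)_k$ at $x_t$ and at $x^*$ thus differ by at most $2\xi^{1/p}$ in each entry.
Their $(q^*-1)$th powers are $c_t$ and $c^*$.
After the stated number of iterations, we therefore have
\[
\|x_t^{p-1}-(x^*)^{p-1}\|_\infty\le\frac\delta{2n},\qquad\|c_t-c^*\|_1\le\frac\delta{8n^2}.
\]

Since $1\le1/(1-\rho_k)\le n$ and $\|c^*\|_1\ge1$, the probability vectors $\pi$ of $c_t$ and $c^*$ differ by at most $\delta/(4n)$ in the $1$-norm.
All defects are at least $1/n$.
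Hence $D_{c_t}(S)$ and $D_{c^*}(S)$ agree within a factor $1+\delta$ for every $S$.

Let $w$, $F$, $y$ and $D^*$ belong to $(x^*,c^*)$, so that $y=F(x^*)(x^*)^{p-1}$ with $F(x^*)\le2$.
Suppose that $D^*<1/2$, and let $T\ge1/n$ be the threshold used in \eqref{eq:robust}.
The vector $\tilde y=F(x^*)x_t^{p-1}$ satisfies $\|\tilde y-y\|_\infty\le\delta T$.
So $S=\{i:\tilde y_i\ge(1+\delta)T\}$ is a sweep set of $x_t$ that meets the hypothesis of Lemma~\ref{lem:round} with $\gamma=1+2\delta$.
By \eqref{eq:robust},
\[
D_{c^*}(S)\le2(1+2\delta)\exp(\delta)\,D^* .
\]
If $D^*\ge1/2$, the same bound holds for $S=V$.
Passing from $c^*$ to $c_t$ on both sides costs a factor $(1+\delta)^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}

Let $\|x\|_p=1$ and $\Lambda=f(x,c)$.
For $k\in\mathcal N$, every node has weighted degree at most $4\Delta/n$ in $B^{(k)}$.
Hence $f_k(x)\le(4\Delta/n)\|x\|_1\le4\Delta n^{-1/p}$.
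Let $C_0$ have defect at most $\varepsilon$ in an informative layer.
Then $|C_0|\le\varepsilon n$, and $C_0$ covers at least half of the edges of that layer.
Testing \eqref{eq:objective} with that layer and the normalised indicator vector of $C_0$ gives $\Lambda\ge\frac12(\varepsilon n)^{-1/p}$.
Therefore
\[
c_k=(f_k(x)/\Lambda)^{1/(q-1)}\le\zeta\qquad(k\in\mathcal N).
\]

Now assume $\eta<1$.
Since $\Delta\ge1$ and $\|c\|_1\ge1$, we have $\sum_{k\in\mathcal I}c_k\ge1-|\mathcal N|\zeta\ge1/2$.
Scale the aggregated weights as $w=w^{\mathcal I}+w^{\mathcal N}$ so that the informative part sums to one.
Every node then has degree at most $\eta/n$ in $w^{\mathcal N}$.
Rescale $x$ and define $y$ and $z$ for these weights as in Appendix~\ref{app:main}.
Split $z=z^{\mathcal I}+z^{\mathcal N}$ accordingly, and let $u_{\mathcal I}$ be the uncovered weight in $w^{\mathcal I}$.

Let $C$ minimise $D_{\mathcal I}$.
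We claim that some sweep set $S$ satisfies
\begin{equation}\label{eq:noise}
D_{\mathcal I}(S)\le\frac2{1-\eta}\,D_{\mathcal I}(C).
\end{equation}
If $D_{\mathcal I}(C)\ge1/2$, take $S=V$.
Otherwise let $T=2(1-\sigma_C)/n\ge1/n$ and $S=\{i:y_i\ge T\}$.
For $i\in S$, Lemma~\ref{lem:kkt}(a) gives $\sum_{e\ni i}z^{\mathcal N}_e\le\eta/(nT)\le\eta$.
The sum $\sum_{e\ni i}z_e^{\mathcal I}$ is thus at least $1-\eta$ on $S$, and it is at most $1$ everywhere.
The proof of \eqref{eq:round1}, applied to $w^{\mathcal I}$ and $z^{\mathcal I}$, gives
\[
(1-\eta)T|S|+u_{\mathcal I}(S)\le2\sum_e\min\{w_e^{\mathcal I},Tz_e^{\mathcal I}\}\le2\big(u_{\mathcal I}(C)+T|C|\big).
\]
Now \eqref{eq:noise} follows from \eqref{eq:tangent} with $\mu=1-\sigma_C$.

It remains to account for the fact that the sweep minimises $D_c$ rather than $D_{\mathcal I}$.
Let $\omega=\sum_ew_e^{\mathcal N}\le\eta/2$.
For every set $S'$,
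\[
(1+\omega)D_c(S')-\omega=D_{\mathcal I}(S')+\omega\,\psi(\sigma_{S'})-\sum_{e\cap S'\neq\emptyset}w_e^{\mathcal N}.
\]
The last sum is at most $\eta\sigma_{S'}$, and $\sigma_{S'}\le\psi(\sigma_{S'})\le D_{\mathcal I}(S')$.
So the right-hand side lies between $(1-\eta)D_{\mathcal I}(S')$ and $(1+\eta/2)D_{\mathcal I}(S')$.
From $D_c(\Ssw)\le D_c(S)$ we obtain $(1-\eta)D_{\mathcal I}(\Ssw)\le(1+\eta/2)D_{\mathcal I}(S)$, and \eqref{eq:noise} completes the proof. \qed

\section{Proof of Theorem \ref{thm:dense}}\label{app:dense}

Here we use the weights $w_e=\sum_k2c_kA_e^{(k)}/n_1^{(k)}$, so that $\widetilde F(x)=\sum_ew_e\|x_e\|_p$.
Let $u(S)=\sum_{e\cap S=\emptyset}w_e$ and $v(S)=P(\mathbf 1_S)^p$.
By \eqref{eq:qubo}, $1-Q_c(S)=u(S)+v(S)$.

Rescale $x$ so that it maximises $\widetilde F-P^p/p$.
As in Appendix~\ref{app:main}, no edge has $x_e=0$.
Define $y$, $z$ and $\ell$ as there, with $\alpha=p$, and note that Lemma~\ref{lem:kkt}(a) remains valid.
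As a function of $x^p$, the objective $\widetilde F$ has partial derivatives $\ell_i/p$.

Adding $t>0$ to $x_i^p$ for all $i$ in a set $C$ increases $P^p$ by at most $t\,v(C)$.
Letting $t\to0$, optimality gives $\sum_{i\in C}\ell_i\le v(C)$.
Next, let $S=\{i:y_i\ge1\}$.
Subtracting a small $t>0$ from $x_i^p$ for all $i\in S$ decreases $P^p$ by exactly $t\,v(S)$, because $S$ is a level set.
This gives $v(S)\le\sum_{i\in S}\ell_i$.

By Lemma~\ref{lem:kkt}(a), the edges that meet $S$ have $z_e\le w_e$, and the other edges have $w_e\le2z_e$.
Hence, for every $C$,
\[
v(S)+u(S)\le\sum_{e\cap S\neq\emptyset}2z_e+\sum_{e\cap S=\emptyset}w_e\le2\sum_e\min\{w_e,z_e\}
\le2\Big(u(C)+\sum_{i\in C}\ell_i\Big)\le2\big(u(C)+v(C)\big).
\]
Since $S$ is a sweep set, the theorem follows. \qed

\end{document}
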